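# Optimal Model Selection with Right Censored Outcomes under an Entropy Bound on the Censoring Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation with inverse probability of censoring weights matches an oracle selector when the censoring mechanism is estimated faster than the best candidate converges. Doubly robust versions relax this requirement by also modelling the full data. We show that an entropy bound on the censoring model can replace both requirements.

We allow bounded losses, arbitrary candidates and an arbitrary full data distribution with time-dependent covariates. Censoring is at random, the probability of complete follow-up has a known positive lower bound, and the mechanism belongs to a known model whose survival curves have uniform entropy $O(\varepsilon^{-p})$. For quadratic losses, $K$ candidates and $n$ validation observations, we prove an oracle inequality with leading constant one. If $p<2$, its remainder has order $\log K/n$, as with known censoring. If $p>2$, there is an additional term $n^{-1/(p-1)}$, which falls to $n^{-2/p}$ when entropy is measured in total variation. Both rates are optimal in the worst case over models with the given entropy.

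The general selector is obtained from the minimax theorem and is not computationally practical. For squared error loss and censoring hazards in a Hilbert space with a known bounded kernel, we give an explicit selector with remainder $\log K/n$.

## 1 Introduction

Prognostic studies compare many predictors of survival, built from clinical and molecular measurements. Patients leave these studies for reasons that depend on how their health develops during follow-up. A fair comparison of the predictors must therefore allow for censoring that depends on time-varying covariates.

Keleş, van der Laan and Dudoit (2003) treated the risk of a predictor as a full data parameter and estimated it by inverse probability of censoring weighting (IPCW). They proved that the resulting cross-validation selector is asymptotically equivalent to an oracle. Their condition (A.5) asks, roughly, that the squared error of the fitted censoring survival function be negligible compared with the excess risk of the oracle. This creates a conflict. A credible censoring model has to be large, but a large model is estimated slowly. The condition then fails whenever some candidate is good enough.

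Our goal is to find the true cost of not knowing the censoring mechanism within a given model. It can be far smaller than the cost of estimating the mechanism. Under a Donsker-type entropy condition, selection is possible at the same rate as with known censoring, with no model for the outcome or the covariates. For larger models we find the optimal rate as a function of the entropy. The results cover both selection among predictors and assessment of a given predictor.

### 1.1 Earlier work on model selection with censored data

Van der Laan and Dudoit (2003) proved finite sample oracle inequalities for IPCW and doubly robust losses. Foster and Syrgkanis (2023) give a general theory of such orthogonal losses. The doubly robust remainder is a product of two errors, one for the censoring mechanism and one for the conditional expectation of the loss given the history. If the latter cannot be estimated consistently, the product has the same order as the IPCW remainder.

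For baseline covariates, Westling et al. (2024) alternate between selecting survival and censoring estimators. Munch and Gerds (2024) select the two jointly, and their oracle inequality concerns an observed data risk that includes the error of the censoring estimator. The bounds below concern the full data risk and contain no nuisance estimation error.

### 1.2 Earlier work on estimating a full data mean

Assessing a predictor means estimating a full data mean. When missingness or treatment is decided once, at baseline, it is known that one can improve on substituting an estimated propensity score. This has been shown with higher order influence functions (Robins et al. 2017), undersmoothing (Ertefaie et al. 2023) and debiasing in sparse models (Wang and Shah 2024). Gu et al. (2026) obtain sharp rates when an auxiliary nuisance function cannot be estimated. Hirshberg and Wager (2021) treat the opposite situation, in which the outcome model is restricted.

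The closest idea to ours is that of Kim et al. (2022). They observe that a predictor calibrated against a class of propensity weights can replace the unknown weight. With time-dependent censoring, the predictor must be a process that never anticipates the subject's future, and there is no bound on the number of occasions for censoring. We know of no earlier rates for general models in this setting.

Several of our tools come from forecasting. They are the minimax proof of calibration, attributed to Hart by Foster and Vohra (1998), its combination with martingale chaining (Rakhlin et al. 2015), approachability (Blackwell 1956) and defensive forecasting (Vovk et al. 2005). The lower bound uses hidden types in the manner of Robins and Ritov (1997).

### 1.3 Outline of the paper

Section 2 defines the model and the selector. Section 3 states the oracle inequality, the result on risk estimation and the lower bound. Section 4 gives an example and the explicit selector. Section 5 contains the proofs, and Section 6 is a discussion.

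## 2 Model selection without fitting the censoring model

**Data structure and model.** Let $T<\infty$ be the survival time and $\bar X(t)$ the subject's history through time $t$. The full data are $X=\bar X(T)$, with unrestricted distribution $F$, and $W$ denotes the baseline covariates. We observe independent copies of
$$Y=(\tilde T,\Delta,\bar X(\tilde T)),\qquad \tilde T=\min(T,C),\quad \Delta=I(T\le C).$$
For $t<T$, put $G(t\mid X)=P(C>t\mid X)$.

Fix $\delta\in(0,1)$. A *censoring curve* is a jointly measurable function $g(t\mid X)$, $0\le t<T$, with values in $[\delta,1]$, that is nonincreasing and right continuous in $t$ and depends on $X$ only through $\bar X(t)$. We set $g(0-\mid X)=1$. To say that $G$ is a censoring curve is to assume coarsening at random and positivity. A *censoring model* $\mathcal G$ is a set of censoring curves.

**Size of the censoring model.** For $m\in[1,\infty]$, define
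$$d_m(g,g')=\sup_X\max\Big\{\sup_{t<T}|g-g'|(t\mid X),\ \frac1m\,\mathrm{TV}\big((g-g')(\cdot\mid X)\big)\Big\},$$
where the total variation includes the jump at zero. Thus $d_\infty$ is the uniform distance between survival curves, and $d_1$ is their total variation distance. If censoring can occur only at $m$ fixed visits, then $d_m\le2d_\infty$.

Fix $m$. Let $H(\varepsilon)$ be the logarithm of the least number of censoring curves whose $d_m$-balls of radius $\varepsilon$ cover $\mathcal G$. Put
$$b_n=\inf_{J\ge0}\Big\{\rho(2^{-J})+\frac1{\sqrt n}\sum_{j=1}^J2^{-j}\sqrt{H(2^{-j})}\Big\},\qquad \rho(h)=\sqrt{h\min(mh,1)}.\tag{1}$$

**Parameter of interest and benchmark.** Let $\psi_0$ minimize the risk $E_FL(X,\psi)$ of a full data loss $L$, and let $\theta_{opt}$ be the minimum. Examples are squared error, absolute error and negative log density.

A random split $S_n$, independent of the data and with at most $V$ possible values, assigns $n_1$ observations to validation. The candidates $\psi_1,\dots,\psi_K$ are arbitrary measurable functions of the training sample. Define
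$$\tilde\theta(k)=E_{S_n}\int L(X,\psi_k)\,dF(X),\qquad \mathcal E(k)=\tilde\theta(k)-\theta_{opt}.$$
The oracle $\tilde k$ minimizes $\tilde\theta(k)$.

**Risk estimation with the observed data.** Suppose that we want $E_Ff(X)$. Let $q(t)$ be a step function forecast of $f(X)$ that uses only $\bar X(t)$ and satisfies $q(T)=f(X)$. The augmented IPCW score of Robins and Rotnitzky (1992) can be written as
$$q(0)+\int_{(0,\tilde T]}\frac{dq(t)}{g(t-\mid X)}.$$
At $g=G$ it is unbiased for any $q$.

The usual next step is to substitute an estimate of $G$. We instead choose each subject's forecast, using the earlier subjects, so that the average score is nearly the same for every $g\in\mathcal G$. This common value is then close to the unbiased score at $G$. Theorem 2 below makes this precise and provides an interval $\mathcal I(f)$ for $E_Ff$.

**The selector.** Let $M_1$ be the bound in (A.1) below. On each validation sample, compute the midpoint of $\mathcal I(f)$ for
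$$f=\{L(\cdot,\psi_k)-L(\cdot,\psi_j)\}/(2M_1).$$
Multiply by $2M_1$ and average over splits to obtain $\hat D_{kj}$. Select
$$\hat k=\operatorname*{argmin}_k\ \max_j\hat D_{kj}.\tag{2}$$

## 3 Optimality results

Conditions (A.1) and (A.2) below are the usual boundedness and quadratic loss conditions. Condition (A.3) says that the censoring model is correct. It takes the place of any assumption about a censoring estimator. We write $\|\cdot\|$ for the norm of $L^2(F)$, and $c$ for positive constants that depend only on $\delta$.

**Theorem 1.** *Assume, for every split and every $k$,*

*(A.1) $\ \sup_X|L(X,\psi_k)-L(X,\psi_0)|\le M_1$;*

*(A.2) $\ \|L(\cdot,\psi_k)-L(\cdot,\psi_0)\|^2\le M_2\int\{L(X,\psi_k)-L(X,\psi_0)\}\,dF(X)$;*

*(A.3) $\ G\in\mathcal G$.*

*Let $\alpha\in(0,1)$, and use the intervals of Theorem 2 with $x=\log(eVK^2/\alpha)$. With probability at least $1-\alpha$,*
$$\sqrt{\mathcal E(\hat k)}\le\sqrt{\mathcal E(\tilde k)}+c\sqrt{M_1+M_2}\,\Big(b_{n_1}+\sqrt{x/n_1}\Big).\tag{3}$$
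*Without (A.2), with the same probability, $\tilde\theta(\hat k)\le\tilde\theta(\tilde k)+cM_1(b_{n_1}+\sqrt{x/n_1})$.*

**Corollary 1.** *If $H(\varepsilon)\le A\varepsilon^{-p}$ for $0<\varepsilon\le1$, then $b_n$ is at most a constant, depending on $A$ and $p$, times $r_n$, where*
$$r_n^2=\begin{cases}1/n,&p<2,\\ \log^2(en)/n,&p=2,\\ \min\{m^{1-2/p}\,n^{-2/p},\ n^{-1/(p-1)}\},&p>2.\end{cases}$$
*Suppose also that (A.1)–(A.3) hold, that $\delta,M_1,M_2,V,A,p$ are fixed, that $K$ grows at most polynomially, and that $\alpha=1/n$. If $(r_{n_1}^2+\log n/n_1)/\mathcal E(\tilde k)\to0$ in probability, then*
$$\frac{\tilde\theta(\hat k)-\theta_{opt}}{\tilde\theta(\tilde k)-\theta_{opt}}\to1\quad\text{in probability.}$$

Theorem 1 rests on the following result, which also covers performance assessment.

**Theorem 2.** *Given $\mathcal G$, $\delta$, $n$ and $x\ge1$, there is a procedure that computes an interval $\mathcal I(f)$ from $n$ observations and has the following property. For every $F$, every $G\in\mathcal G$ and every $f$ with $|f|\le1$, with probability at least $1-e^{-x}$, the interval contains $E_Ff$ and has length at most*
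$$c(\|f\|\beta+\beta^2),\qquad \beta=b_n+\sqrt{x/n}.$$

In particular, when $p<2$, every bounded full data mean has a confidence interval of length $O(n^{-1/2})$, uniformly over all $F$.

The term $\log K/n$ is necessary even without censoring (Tsybakov 2003). The next theorem shows that the other term is necessary too.

**Theorem 3.** *Let $p>2$, $m\in[1,\infty]$ and $n\ge1$, and put $A=1+9\log^p(1/\delta)$. There are a censoring model with $H(\varepsilon)\le A\varepsilon^{-p}$ for $0<\varepsilon\le1$, an outcome $Z\in\{-1,1\}$ that is a function of $T$, and a number $\mu\le1$ with $r_n/c\le\mu\le cr_n$, such that the following hold.*

*(i) Every estimator of $E_FZ$ based on $n$ observations has error at least $\mu/2$ with probability at least $3/8$, for some $F$ and some $G\in\mathcal G$.*

*(ii) Take squared error loss and the two constant candidates $\pm\psi$, with any $\psi\in[\mu,1]$. For every selector there are $F$ and $G\in\mathcal G$, with $\mu/2\le|E_FZ|\le3\mu/2$ and $\mathcal E(\tilde k)=(\psi-|E_FZ|)^2$, such that*
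$$P\Big(\sqrt{\mathcal E(\hat k)}\ge\sqrt{\mathcal E(\tilde k)}+\mu\Big)\ge3/8.$$

Conditions (A.1) and (A.2) hold in (ii) with $M_1=4$ and $M_2=16$. Hence the term $r_{n_1}$ cannot be improved when $n_1$ is proportional to $n$. Taking $\psi=2\mu$ for large $n$ shows that no selector is uniformly equivalent to the oracle when its excess risk has order $r_n^2$.

Repeated censoring thus has no effect on the rate when $p<2$. When $p>2$, the remainder grows like $m^{1-2/p}$ until $m$ reaches $n^{1/(p-1)}$, and then stops growing.

## 4 An example and an explicit selector

Let $T\le1$, and let the censoring hazard be a function of time and of $d$ time-dependent covariates in $[0,1]$. Suppose that this function lies in a Hölder ball of smoothness $s$. Uniform approximation of the hazard gives approximation in $d_1$. We may therefore take $m=1$ and $p=(d+1)/s$ (van der Vaart and Wellner 1996, Theorem 2.7.1).

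Even for covariates that are constant in time, the usual squared error rate for estimating $G$ is $n^{-2s/(2s+d)}$. The IPCW theory applies only to oracles slower than this. If $s>(d+1)/2$ and $n_1$ is proportional to $n$, Corollary 1 applies to every oracle slower than $\log n/n$.

For Sobolev smoothness $s>(d+1)/2$, the hazard lies in a Hilbert space with a bounded kernel, and the procedure can be made explicit. More generally, assume that $T\le1$ and
$$G(t\mid X)=\exp\Big(-\int_0^t\langle\lambda,\phi(s,X)\rangle\,ds\Big).\tag{4}$$
Here $\phi(s,X)$ is a known measurable function of $s$ and $\bar X(s)$, with values in the unit ball of a separable Hilbert space. The element $\lambda$ is unknown. For subjects $i$ and $j$, put
$$\Gamma_{ij}(t,t')=\exp\Big(\int_0^t\!\!\int_0^{t'}\langle\phi(s,X_i),\phi(s',X_j)\rangle\,ds'\,ds\Big)-1.$$
Suppose that $|f(X)|\le\bar f(W)\le1$ for a known function $\bar f$. For $i=1,\dots,n$ in turn, compute
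$$v_i(t)=\sum_{j<i}\Big\{z_j\Gamma_{ij}(t,\tilde T_j)-\int_0^{\tilde T_j}q_j(s)\,\partial_s\Gamma_{ij}(t,s)\,ds\Big\},$$
$$q_i(t)=\bar f(W_i)\operatorname{sign}v_i(t),\qquad z_i=\begin{cases}f(X_i),&\Delta_i=1,\\ q_i(\tilde T_i),&\Delta_i=0.\end{cases}$$
The estimator is the unweighted mean $\bar z$. It requires no fitted hazard and no knowledge of $\delta$ or of the norm of $\lambda$.

**Theorem 4.** *Assume $T\le1$ and (4). There is a constant $c_\lambda$, depending only on the norm of $\lambda$, for which the following hold.*

*(i) For every $x\ge1$, with probability at least $1-3e^{-x}$,*
$$|\bar z-E_Ff|\le c_\lambda\big(\|\bar f\|\sqrt{x/n}+x/n\big).$$

*(ii) Let $L(X,\psi)=(Z-\psi(W))^2$, with $|Z|\le1$, $|\psi_k|\le1$ and $\psi_0=E(Z\mid W)$. Define $\hat D_{kj}$ as the average over splits of $8\bar z$, with $f=\{L(\cdot,\psi_k)-L(\cdot,\psi_j)\}/8$ and $\bar f=|\psi_k-\psi_j|/2$. For every $\alpha\in(0,1)$, the selector (2) satisfies, with probability at least $1-\alpha$,*
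$$\sqrt{\mathcal E(\hat k)}\le\sqrt{\mathcal E(\tilde k)}+c_\lambda\sqrt{\log(3VK^2/\alpha)/n_1}.$$

## 5 Proofs

**Proof of Corollary 1.** For $p<2$, let $J\to\infty$ in (1). Otherwise take $2^{-J}$ within a factor two of a number $h$. For $p=2$, use $h=1/n$. For $p>2$, the expression in (1) is at most a constant times $\rho(h)+h^{1-p/2}/\sqrt n$. Use
$$h=\max\{(nm)^{-1/p},\ n^{-1/(p-1)}\}.\tag{5}$$
Then $n\min(m,1/h)=h^{-p}$, and both terms equal $r_n$. The last assertion follows on dividing (3) by $\sqrt{\mathcal E(\tilde k)}$. □

**Proof of Theorem 1.** Apply Theorem 2 to each split and each pair, conditionally on the training sample. By (A.2), the triangle inequality and Jensen's inequality, with probability at least $1-\alpha$,
$$|\hat D_{kj}-\mathcal E(k)+\mathcal E(j)|\le\zeta\big(\sqrt{\mathcal E(k)}+\sqrt{\mathcal E(j)}\big)+\zeta^2\quad\text{for all }k,j,\tag{6}$$
where $\zeta=c\sqrt{M_1+M_2}\,\beta$ and $\beta=b_{n_1}+\sqrt{x/n_1}$.

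Write $\mathcal E_*=\mathcal E(\tilde k)$ and $u_j=\mathcal E(j)-\mathcal E_*\ge0$. Since $\sqrt{\mathcal E(j)}\le\sqrt{\mathcal E_*}+\sqrt{u_j}$,
$$\hat D_{\hat k\tilde k}\le\max_j\hat D_{\tilde kj}\le\max_j\{-u_j+\zeta\sqrt{u_j}\}+2\zeta\sqrt{\mathcal E_*}+\zeta^2\le2\zeta\sqrt{\mathcal E_*}+\tfrac54\zeta^2.$$
A second use of (6) gives
$$u_{\hat k}\le4\zeta\sqrt{\mathcal E_*}+\tfrac94\zeta^2+\zeta\sqrt{u_{\hat k}}.$$
The last term is at most $(u_{\hat k}+\zeta^2)/2$. Hence $\mathcal E(\hat k)\le(\sqrt{\mathcal E_*}+4\zeta)^2$.

Without (A.2), the claim is trivial for $\beta>1$. For $\beta\le1$, every $\hat D_{kj}$ has error at most $cM_1\beta$, and $u_{\hat k}$ is at most twice this bound. □

### 5.1 Proof of Theorem 2

Choose $J$ that attains (1) to within $n^{-1/2}$. Put
$$B=1/\delta,\quad h=2^{-J},\quad v=\min(mh,1),\quad H_j=H(2^{-j}).$$
In this subsection we take
$$\beta=\sqrt{hv}+n^{-1/2}\sum_{j=1}^J2^{-j}\sqrt{H_j}+\sqrt{x/n},$$
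which is at most twice the value in the theorem.

Let $\mathcal N_j$ be a minimal $2^{-j}$-net for $1\le j\le J$. Let $\mathcal N_0$ consist of the constant curve $1$, and let $\mathcal N=\bigcup_j\mathcal N_j$. A *link at level $j$* is a pair $(g,g')\in\mathcal N_j\times\mathcal N_{j-1}$ with $d_\infty(g,g')\le3\cdot2^{-j}$. There are at most $e^{2H_j}$ such links.

**Reduction to finitely many observations.** For $g\in\mathcal N$, round $1/g(t\mid X)$ down to a multiple of $h^2$, and call the result $a_g(t)$. The vector $a(t)=(a_g(t))_{g\in\mathcal N}$ is right continuous and nondecreasing, and it starts from $a(0-)=(1,\dots,1)$. Let $t_1<\dots<t_{\ell-1}$ be its jump times in $[0,T)$, and let $t_\ell=T$. Round $f(X)$ toward zero to a multiple $z$ of $1/n$.

The *full word* of $X$ is the list
$$a(t_1),\dots,a(t_{\ell-1}),z.$$
The *observed word* consists of the letters with $t_s\le C$. It can be computed from $Y$, because the curves in $\mathcal N$ do not anticipate.

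A *node* is an initial segment of a possible full word. The empty segment is the *root*, and full words are *leaves*. There are finitely many nodes. At a node $u$ that is not a leaf, let $a_g(u)$ be the $g$-coordinate of its last letter, with $a_g=1$ at the root.

Put $I_s=I(C\ge t_s)$ and $\omega_s=1/G(t_s-\mid X)$, with $I_0=\omega_0=1$. The $\omega_s$ are nondecreasing and lie in $[1,B]$. Moreover $I_\ell=\Delta$ and
$$E(I_s\omega_s\mid X)=1.\tag{7}$$
If $u_s$ denotes the first $s$ letters of the full word, then $a_g(u_{s-1})=a_g(t_s-)$.

**Forecasting rules.** A *forecast* is a function $q$ from nodes to $[-1,1]$ that equals $z$ at each leaf. Write $q_0,q_1,\dots$ for its values along the observed word, held constant after that word ends. Put $d_s=q_s-q_{s-1}$ and $M=\max_s|q_s|$.

For a finite sequence $(e_s)$, let $\mathrm{var}(e)$ be its total variation after a zero is appended at each end. Restricting $e$ to an interval of indices does not increase $\mathrm{var}(e)$. Define
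$$R_{h,v}(q)=\sup\Big\{\Big|\sum_se_sd_s\Big|:\ \max_s|e_s|\le h,\ \mathrm{var}(e)\le v\Big\},$$
and let $R(q)=R_{h,v}(q)+R_{h^2,1}(q)$.

A *rule* assigns a forecast $q_i$ to subject $i$ as a function of the first $i-1$ observed words. Put
$$S(g)=\sum_{i,s}a_g(u_{i,s-1})\,d_{is}.$$
Fix $\sigma\ge\beta$, and let $c_1$ be the constant of Lemma 5 below. The rule *passes* on a data set if
$$\sum_iM_i^2\le c_1n\sigma^2,\qquad\sum_iR(q_i)\le c_1n\sigma\beta,\tag{8}$$
and
$$|S(1)|+\sum_{j=1}^J\ \max_{\text{links at level }j}|S(g)-S(g')|\le c_1n\sigma\beta.\tag{9}$$
These conditions involve only the observed words.

**Known bound on $\|f\|$.** A *case* is a triple $(F,G,f)$ with $G\in\mathcal G$, $|f|\le1$ and $\|f\|\le\sigma$. We construct an estimator $\hat\theta_\sigma$ such that, in every case,
$$P(|\hat\theta_\sigma-E_Ff|>c\sigma\beta)\le20e^{-x}.\tag{10}$$
Let $\eta=2^{-j_0}$ be the constant of Lemma 3. If $J<j_0$, then $\beta\ge h>\eta$, and $\hat\theta_\sigma=0$ suffices. Assume from now on that $J\ge j_0$.

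Take any prior supported on finitely many cases. Divide these into at most $e^{H_{j_0}}$ groups, according to an element of $\mathcal N_{j_0}$ within distance $\eta$ of $G$. Lemma 5 gives one rule for each group. Report $n^{-1}\sum_iq_{i0}$ for the first rule that passes, rounded to a multiple of $1/n$. Report zero if none passes.

By Lemma 5, the probability that none passes is at most $7e^{-x}$. By Lemma 4 and a union bound, the probability that some passing rule has error above $c\sigma\beta$ is at most $3e^{-x}$. The two roundings cost at most $2/n\le2\sigma\beta$. So for every such prior, some estimator fails with probability at most $10e^{-x}$.

There are only finitely many maps from $n$ observed words to the multiples of $1/n$ in $[-1,1]$. The minimax theorem holds for bounded games in which one player has finitely many pure strategies. It gives a mixture of these maps that fails with probability at most $10e^{-x}$ in every case.

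For each data set, take a median of the outputs under this mixture. If the median lies outside an interval, so does at least half of the mass. This proves (10).

**Unknown $\|f\|$.** Let $\hat\sigma$ be the least number among $\beta,2\beta,4\beta,\dots$ with
$$\hat\sigma^2\ge\frac{2B}n\Big\{\sum_i\Delta_if(X_i)^2+x\Big\}.$$
We have $\delta\|f\|^2\le E\Delta f^2\le\|f\|^2$. Parts (b) and (c) of Lemma 1 therefore give
$$\max(\|f\|,\beta)\le\hat\sigma\le c(\|f\|+\beta)$$
except with probability $2e^{-x}$. This range contains a number of grid values bounded in terms of $\delta$.

Apply (10) to each of them. The interval $\hat\theta_{\hat\sigma}\pm c\hat\sigma\beta$ then has the required properties except with probability $ce^{-x}$. Increasing $x$ by a constant finishes the proof. The procedure depends on $f$ only through the values $\Delta_if(X_i)$, so it remains measurable when $f$ depends on a training sample. □

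We now prove the lemmas. The first collects standard martingale bounds; part (a) is due to Bercu and Touati (2008). We write $E_{i-1}$ for conditional expectation given the past.

**Lemma 1.** *Let $x,y>0$, and let all sums be finite.*

*(a) For square integrable martingale differences $d_i$,*
$$P\Big(\Big|\sum d_i\Big|>\sqrt{2xy},\ \ \sum(d_i^2+E_{i-1}d_i^2)\le y\Big)\le2e^{-x}.$$

*(b) For adapted $A_i\in[0,1]$, we have $\sum E_{i-1}A_i\le2\sum A_i+2x$ except with probability $e^{-x}$.*

*(c) Suppose that adapted $A_i\ge0$ satisfy $E_{i-1}A_i^r\le r!\,\kappa^{r-1}E_{i-1}A_i$ for all integers $r\ge1$. Then $\sum A_i\le2\sum E_{i-1}A_i+2\kappa x$ except with probability $e^{-x}$. For $A_i\in[0,1]$, one may take $\kappa=1$.*

**Proof.** For (a), the inequality $e^{u-u^2/2}\le1+u+u^2/2$ shows that
$$\exp\Big\{t\sum d_i-\frac{t^2}2\sum(d_i^2+E_{i-1}d_i^2)\Big\}$$
has mean at most one. Use Markov's inequality with $t=\pm\sqrt{2x/y}$. Parts (b) and (c) follow in the same way from
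$$E_{i-1}e^{-A_i}\le1-\tfrac12E_{i-1}A_i,\qquad E_{i-1}e^{A_i/(2\kappa)}\le1+\kappa^{-1}E_{i-1}A_i.\qquad\square$$

For $w>0$, put $s_0=0$, and let $s_{k+1}$ be the first $s>s_k$ with $|q_s-q_{s_k}|\ge w$. Let $D_w(q)$ be the sum of the squares of the completed increments $q_{s_{k+1}}-q_{s_k}$. Let $V_3(q)$ be the supremum of $(\sum_k|q_{r_{k+1}}-q_{r_k}|^3)^{1/3}$ over all increasing index sequences $(r_k)$.

**Lemma 2.** *For all $h',v',w>0$,*
$$R_{h',v'}(q)\le v'w+h'D_w(q)/w,\qquad R_{h',v'}(q)\le(v'+1)(h')^{1/3}V_3(q).$$

**Proof.** Let $\bar q_s=q_{s_k}$ for $s_k\le s<s_{k+1}$. Since $|q-\bar q|\le w$, summation by parts bounds the contribution of $q-\bar q$ to $\sum e_sd_s$ by $v'w$.

The contribution of $\bar q$ is at most $h'\sum_k|q_{s_{k+1}}-q_{s_k}|$. Each of these increments has size at least $w$. So their sum is at most $D_w/w$, and also at most $V_3^3/w^2$. For the second claim take $w=(h')^{1/3}V_3$; the case $V_3=0$ is trivial. □

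The next lemma shows that a function with small norm has a small martingale forecast. This is not automatic, because the censoring probabilities implied by a mixture of cases need not satisfy positivity. We use Lépingle's (1976) inequality: every square integrable martingale satisfies $EV_3^2\le c_0\sup_sEq_s^2$, where $c_0$ is an absolute constant.

**Lemma 3.** *There is $\eta=2^{-j_0}$, with $j_0\ge1$ depending only on $\delta$, for which the following holds when $J\ge j_0$. Let $\bar P$ be a finite mixture of cases, all with $d_\infty(G,g)\le\eta$ for the same $g\in\mathcal N_{j_0}$. Then there is a forecast for which $(q_s)$ is a $\bar P$-martingale and*
$$\bar EM^2\le c\,\bar E\Delta z^2.$$
*The filtration $\mathcal A_s$ is generated by the first $s$ letters of the observed word, padded with blanks.*

**Proof.** Define $q$ backwards from the leaves. At any other node $u$, let $q(u)$ be the mean of $q$ at the next node, given that the observed word continues beyond $u$. Use zero if that event has probability zero. Censoring produces a zero increment, so $(q_s)$ is a martingale.

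Fix a node $u$ with $s$ letters. If the full word begins with $u$, then (7) and telescoping give, in every case,
$$E\Big[I_s\omega_sq(u)+\sum_{r>s}\omega_rd_r-\Delta\omega_\ell z\ \Big|\ X\Big]=0.$$
The expression in brackets vanishes when $I_s=0$. Let $O_u$ be the event that the observed word begins with $u$. Averaging over $X$ and over cases yields
$$q(u)\,\bar E(\omega_s;O_u)=\bar E(\Delta\omega_\ell z;O_u)-\bar E\Big(\sum_{r>s}\omega_rd_r;\ O_u\Big).$$

By the martingale property, $\omega_r$ in the last term may be replaced by $e_r=\omega_r-a_g(u_{r-1})$. We have $|e_r|\le B^2\eta+h^2\le2B^2\eta$. Also $\mathrm{var}(e)\le3B$, since $e$ is the difference of two nondecreasing sequences in $[1,B]$. Lemma 2 and $\omega_s\ge1$ now give
$$|q(u)|\le\bar E\big(B\Delta|z|+c\eta^{1/3}V_3\mid O_u\big)$$
whenever $\bar P(O_u)>0$.

The event $O_u$ is an atom of $\mathcal A_s$. Doob's maximal inequality followed by Lépingle's inequality gives
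$$(\bar EM^2)^{1/2}\le2B(\bar E\Delta z^2)^{1/2}+c\eta^{1/3}(\bar EM^2)^{1/2}.$$
Choose $\eta$ so that $c\eta^{1/3}\le1/2$. □

**Lemma 4.** *For every rule and every case, with $\theta=E_Fz$,*
$$P\Big(\text{the rule passes and }\Big|\frac1n\sum_iq_{i0}-\theta\Big|>c\sigma\beta\Big)\le3e^{-x-H_{j_0}}.$$

**Proof.** Put $\xi_i=q_{i0}+\sum_s\omega_{is}d_{is}$. By (7), $E_{i-1}\xi_i=\theta$. Summation by parts gives $|\xi_i|\le3BM_i$.

Let $x'=x+H_{j_0}$. Since $J\ge j_0$, we have $x'\le cn\beta^2\le cn\sigma^2$. By Lemma 1(b), outside an event of probability $e^{-x'}$, condition (8) implies
$$\sum_i\{(\xi_i-\theta)^2+E_{i-1}(\xi_i-\theta)^2\}\le cn\sigma^2.$$
By Lemma 1(a), outside a further event of probability $2e^{-x'}$, it then implies $|\sum_i(\xi_i-\theta)|\le cn\sigma\beta$.

It remains to bound $\sum_{i,s}\omega_{is}d_{is}$ for a passing rule. Choose $g_j\in\mathcal N_j$ within $2^{-j}$ of $G$ for $1\le j\le J$, and put $g_0=1$ and $g=g_J$. Consecutive elements form links, so (9) gives $|S(g)|\le c_1n\sigma\beta$. Write
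$$\omega_s-a_g(u_{s-1})=\Big(\frac1G-\frac1g\Big)(t_s-)+\Big(\frac1g-a_g\Big)(t_s-).$$

The first term is $(g-G)/(gG)$. Here $|g-G|\le h\le v$ and $\mathrm{TV}(g-G)\le2v$, while $1/(gG)$ is monotone and bounded by $B^2$. So this term has size at most $ch$ and variation at most $cv$. The second term has size at most $h^2$ and variation at most $3B$. Therefore
$$\Big|\sum_{i,s}\omega_{is}d_{is}-S(g)\Big|\le c\sum_iR(q_i)\le cn\sigma\beta.\qquad\square$$

**Lemma 5.** *There is a constant $c_1$, depending only on $\delta$, with the following property. Take any finitely supported prior on cases with $d_\infty(G,g)\le\eta$ for a common $g\in\mathcal N_{j_0}$. Then some rule passes with probability at least $1-7e^{-x}$ under the joint law of the case and the data.*

**Proof.** For subject $i$, use the forecast of Lemma 3 for the posterior mixture given the earlier words. After histories of probability zero, use any forecast. The increments $d_{is}$, in lexicographic order, are martingale differences under the marginal law of the words. Below, $\bar E_{i-1}$ denotes conditioning on the earlier words under this law.

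Put $w_1=\sigma\sqrt{h/v}$ and $w_2=\sigma h$, and define
$$A_i=M_i^2+\sum_sd_{is}^2+\sum_s\bar E(d_{is}^2\mid\text{past})+D_{w_1}(q_i)+D_{w_2}(q_i).$$
Orthogonality of martingale increments, optional stopping and Lemma 3 give
$$\bar E_{i-1}A_i\le5\bar E_{i-1}M_i^2\le c\,\bar E_{i-1}\Delta_iz_i^2.$$

Write $A_i=\sum_s\alpha_s$, where $\alpha_s\ge0$ is the part that accrues at step $s$. Given the first $s$ steps, the expectation of $\sum_{r\ge s}\alpha_r$ is at most $18$. Indeed, the running maximum contributes at most $1$, and the conditional variances at most $2$. In each of the other three sums, the first remaining square is at most $4$, and the later ones have expected total at most $1$.

Since $A_i^r\le r!\sum_{s_1\le\dots\le s_r}\alpha_{s_1}\cdots\alpha_{s_r}$, successive conditioning verifies the hypothesis of Lemma 1(c) with $\kappa=18$.

We apply Lemma 1 three times: part (c) to $A_i$, part (b) to $\Delta_iz_i^2$, and part (c) to $\Delta_iz_i^2$ conditionally on the case. Except with probability $3e^{-x}$,
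$$\sum_iA_i\le c\Big(\sum_i\Delta_iz_i^2+x\Big)\le cn\sigma^2=:y.$$
This gives the first part of (8). By Lemma 2,
$$\sum_iR(q_i)\le nvw_1+\frac{hy}{w_1}+nw_2+\frac{h^2y}{w_2}\le cn\sigma(\sqrt{hv}+h),$$
which gives the second part because $h\le v$.

For a link at level $j$, we have $|a_g-a_{g'}|\le4B^22^{-j}$ at every node that is not a leaf. Apply Lemma 1(a), with $x+j+2H_j$ in place of $x$, to each such link. Apply it with $x$ to $S(1)$. The total exceptional probability is at most $4e^{-x}$. Outside all the exceptional events, the left side of (9) is at most
$$\sqrt{2xy}+4B^2\sum_{j=1}^J2^{-j}\sqrt{2y(x+j+2H_j)}\le cn\sigma\beta.$$
None of these constants depends on $c_1$, so we may take $c_1$ to be the largest of them. □

### 5.2 Proof of Theorem 3

Take $h$ from (5), and let $\nu$ be the largest odd integer not exceeding $\min(m,1/h)$. Then
$$n\nu\le h^{-p},\qquad r_n/\sqrt3\le h\sqrt\nu\le r_n.$$
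Put $\gamma=\delta^{h/2}$.

**The data.** There are no baseline covariates. A covariate $U\in\{1,\dots,D\}$ is measured at time $1$, where $D$ will be chosen large. A sign $\xi_s$ is measured at time $s+1$, for $s=1,\dots,\nu$. Let $Z=\operatorname{sign}\sum_s\xi_s$ and $T=\nu+3+Z$.

A *table* is an array of signs $\chi_s(u)$. Under $F_\chi$, the covariate $U$ is uniform and $\xi_s=\chi_s(U)$. For $\kappa\in\{-1,1\}$ and $t\in[s,s+1)$, $1\le s\le\nu$, define
$$g_\kappa(t\mid X)=\gamma^{\,s-1+\#\{r<s:\ \xi_r=\kappa\}},\qquad G_{\kappa,\chi}(t\mid X)=g_\kappa(t\mid X)\,\gamma^{I(\chi_s(U)=\kappa)}.$$
Both equal one before time $1$ and are constant after time $\nu$. On every path their exponents are nondecreasing and at most $2\nu$. Hence they are censoring curves. Since $\nu\le m$,
$$d_m(G_{\kappa,\chi},g_\kappa)\le2(1-\gamma)\le h\log(1/\delta).$$

**Two priors with the same observed law.** Under $\Pi_\kappa$, let the entries of the table be independent and equal to $\kappa$ with probability $1/(1+\gamma)$.

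Under $(F_\chi,G_{\kappa,\chi})$, a subject present at time $s$ stays with probability $\gamma^{I(s>1)+I(\chi_s(U)=\kappa)}$. Average over the table. Given the past, the probability of staying and then showing either specified sign is
$$\gamma^{I(s>1)}\,\gamma/(1+\gamma).$$
The averaged law $P_0$ of one observation is thus the same for both values of $\kappa$.

The averaged mean of $Z$ is $\kappa\mu$, where $\mu$ is the mean of the majority of $\nu$ independent signs with mean $\pi=(1-\gamma)/(1+\gamma)$. Differentiating the binomial tail gives
$$\mu=\nu\binom{\nu-1}{(\nu-1)/2}2^{-(\nu-1)}\int_0^\pi(1-u^2)^{(\nu-1)/2}\,du.$$
The integrand lies in $[\delta,1]$, because $1-\pi^2\ge\gamma$. The factor in front has order $\sqrt\nu$, and $h/c\le\pi\le ch$. Hence $r_n/c\le\mu\le cr_n$.

**A small family of tables.** For each $\kappa$, draw a list of $N=2^{n\nu+10}$ independent tables from $\Pi_\kappa$. Let $P_\kappa$ be the law of $n$ observations from $(F_\chi,G_{\kappa,\chi})$ when $\chi$ is uniform on this list.

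Given distinct $U_1,\dots,U_n$, the data depend on only $n\nu$ entries of the table. By the Cauchy–Schwarz inequality, the empirical law of these entries over the list has expected total variation distance at most $\frac12\sqrt{2^{n\nu}/N}=1/64$ from their law under $\Pi_\kappa$. Allowing for ties among the $U_i$, the expected distance between $P_\kappa$ and $P_0^{\otimes n}$ is at most $1/64+n^2/D$.

For a random table, $E_{F_\chi}Z$ has mean $\kappa\mu$ and variance at most $1/D$. The number $N$ does not depend on $D$. By the Markov and Chebyshev inequalities, for large $D$ there are lists such that:

- $P_1$ and $P_{-1}$ have total variation distance at most $1/4$;
- every table in list $\kappa$ satisfies $|E_{F_\chi}Z-\kappa\mu|\le\mu/2$.

Let $\mathcal G$ consist of the corresponding curves. For $\varepsilon\ge h\log(1/\delta)$, the two curves $g_{\pm1}$ cover it. For smaller $\varepsilon$,
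$$H(\varepsilon)\le\log(2N)\le9h^{-p}\le9\log^p(1/\delta)\,\varepsilon^{-p}.$$
This proves the entropy bound.

Every guess of $\kappa$ is wrong with probability at least $3/8$ for some listed case. Applying this to the sign of an estimator proves (i). In (ii) the oracle is $\kappa\psi$. The square roots of the two excess risks differ by $2\min(\psi,|E_FZ|)\ge\mu$, which proves (ii). □

### 5.3 Proof of Theorem 4

Write $|\cdot|$ for Hilbert space norms. The map $\Phi(a)=(a^{\otimes r}/\sqrt{r!})_{r\ge1}$ satisfies
$$\langle\Phi(a),\Phi(a')\rangle=e^{\langle a,a'\rangle}-1.$$
Put $\Phi_i(t)=\Phi(\int_0^t\phi(s,X_i)\,ds)$. Differentiating the inner product shows that this path is Lipschitz with $|\Phi_i'|\le\sqrt{2e}$. Also $|\Phi_i|\le\sqrt{e-1}$. Define
$$\zeta_i=z_i\Phi_i(\tilde T_i)-\int_0^{\tilde T_i}q_i(t)\Phi_i'(t)\,dt,\qquad\Sigma_i=\zeta_1+\dots+\zeta_i.$$
Then $|\zeta_i|\le4\bar f(W_i)$ and $v_i(t)=\langle\Sigma_{i-1},\Phi_i(t)\rangle$.

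The function $v_i$ is Lipschitz and starts at zero, so $\int_0^t\operatorname{sign}(v_i)\,v_i'=|v_i(t)|$. It follows that
$$\langle\Sigma_{i-1},\zeta_i\rangle=z_iv_i(\tilde T_i)-\bar f(W_i)|v_i(\tilde T_i)|\le0.$$
Hence, for every data set,
$$|\Sigma_n|^2\le16\sum_i\bar f(W_i)^2.\tag{11}$$

By (4), $\omega_i(t):=1/G(t\mid X_i)=1+\langle\Phi(\lambda),\Phi_i(t)\rangle$. Put
$$\xi_i=z_i+\langle\Phi(\lambda),\zeta_i\rangle=z_i\omega_i(\tilde T_i)-\int_0^{\tilde T_i}q_i(t)\omega_i'(t)\,dt.$$
Condition on $X_i$ and on the earlier subjects. The term $\Delta_iz_i\omega_i(\tilde T_i)$ has mean $f(X_i)$. The term $(1-\Delta_i)z_i\omega_i(\tilde T_i)$ and the integral both have mean $\int_0^{T_i}q_i(t)\langle\lambda,\phi(t,X_i)\rangle\,dt$. Thus $E_{i-1}\xi_i=E_Ff$. Moreover $|\xi_i|\le2e^{|\lambda|}\bar f(W_i)$.

By Lemma 1(c), $\sum_i\bar f(W_i)^2\le2n\|\bar f\|^2+2x$ except with probability $e^{-x}$. Finally,
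$$n(\bar z-E_Ff)=\sum_i(\xi_i-E_Ff)-\langle\Phi(\lambda),\Sigma_n\rangle.$$
Bound the first term by Lemma 1(a). Bound the second by (11) and $|\Phi(\lambda)|\le e^{|\lambda|^2/2}$. This proves (i).

For (ii), we have $E_{S_n}\|\psi_k-\psi_j\|\le\sqrt{\mathcal E(k)}+\sqrt{\mathcal E(j)}$. Part (i) and a union bound therefore give (6), with $\zeta$ a constant multiple of $\sqrt{\log(3VK^2/\alpha)/n_1}$. The proof of Theorem 1 then applies. □

## 6 Discussion

To compare predictors, it is enough to make the estimated risk differences insensitive to the choice of mechanism within the censoring model. The mechanism itself need not be estimated. Under coarsening at random, positivity and a correct model with $p<2$, this gives the rate available with known censoring, for any full data distribution.

The size of the model need not be known exactly. Given nested models $\mathcal G_1\subset\dots\subset\mathcal G_N$, compute the interval of Theorem 2 for each, with $x$ increased by $\log N$. Intersect the intervals, starting from the largest model, for as long as the intersection is nonempty, and report a point in the result. If $G\in\mathcal G_l$, then with probability at least $1-e^{-x}$ all intervals with index at least $l$ cover the truth. The reported point then lies in interval $l$. So Theorem 1 holds for the smallest correct model, with $x+\log N$ in place of $x$.

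Several questions remain open. We have an explicit procedure only in the kernel setting, where the constant grows exponentially in the squared norm of the hazard. The models in Theorem 3 depend on $n$ and are worst cases for their entropy, so particular smoothness classes may allow faster rates. We have not determined whether the logarithm at $p=2$ is necessary, and we make no claim of semiparametric efficiency.
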